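\documentclass[11pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{On the Number of EF1 Allocations for Any Fixed Number of Agents with Monotonic Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When agents have monotonic valuations over indivisible items, some allocation is \emph{envy-free up to one item (EF1)}.
For two agents, the least possible number of such allocations is known exactly.
We determine its order of magnitude for every fixed number $n$ of agents.
With $m$ items and arbitrary monotonic valuations it is $\Theta(n^m/m^{(n-1)/2})$, both when all items are goods and when all are chores; the implied constants depend on $n$.
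Thus a uniformly random allocation is EF1 with inverse polynomial probability, and EF1 allocations can be sampled uniformly and counted approximately in polynomial time for fixed $n$.
We also obtain the tight order for envy-freeness up to $k$ items, for $1\le k\le\sqrt m$.
The proof combines a fixed-point argument with an entropy coupling.
\end{abstract}

\section{Introduction}

Heirs who share an estate, or colleagues who share a list of duties, seldom have fairness as their only concern.
It therefore matters to them how much choice is left once fairness has been imposed.
A criterion that is met by a handful of allocations essentially dictates the outcome, whereas one that is met by a sizable fraction of them leaves room for other goals.

For indivisible items, the two most studied criteria are relaxations of \emph{envy-freeness}, the requirement that nobody prefer the bundle of someone else.
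\emph{Envy-freeness up to one item (EF1)} tolerates envy that disappears when some item is deleted from the envied bundle, and \emph{envy-freeness up to any item (EFX)} tolerates it only if it disappears whichever item is deleted.
An EF1 allocation exists for any number of agents with monotonic valuations \citep{LiptonMaMo04}.
\citet{Suksompong20} proposed to explain the flexibility of EF1 by counting.
He proved that two agents with monotonic valuations over $m$ items always have at least $2\binom{m-1}{\lfloor (m-1)/2\rfloor}=\Theta(2^m/\sqrt m)$ EF1 allocations, that this bound is attained, and that they may have only two EFX allocations.

For $n\geq 3$ agents, much has been learned about both criteria:
\begin{itemize}
\item EFX allocations are scarce.
There can be as few as $n!$ of them for every $m\geq n$, even with identical additive valuations \citep{NeohTe25}.
With monotonic valuations there may be none at all, for every $m\geq n+5$ \citep{AkramiMaMa26}.
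\item If the items lie on a line, there is an EF1 allocation into contiguous blocks.
This holds for goods \citep{BiloCaFl22,Igarashi23} and for chores \citep{BiloLoVi26,SunLi26}.
\item Goods can be partitioned without consulting one of the agents so that, whichever part she takes, the other parts can be handed out in an EF1 manner \citep{ArunachaleswaranBaRa19,Igarashi23}.
\item An EF1 allocation whose bundle sizes differ by at most one exists if $n$ is a prime power or the valuations are identical \citep{CooksonRaDu26}.
\item Lower bounds on the number of \emph{symmetrically} EF1 allocations are known for instances that satisfy a graph colorability condition \citep{JohnstonKa24}.
\end{itemize}
None of these results says whether EF1 allocations remain plentiful among all $n^m$ allocations.
To our knowledge, it was not known for three agents with monotonic valuations whether they always form an inverse polynomial fraction.

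In this paper, we settle the order of this fraction for every fixed $n$.
For arbitrary monotonic valuations it is at least $\gamma_n m^{-(n-1)/2}$, where $\gamma_n>0$ depends only on $n$.
The exponent is attained when all agents just count their items.
In other words, complements, substitutes and disagreement among the agents can together make EF1 rarer than in this simplest instance only by a factor that is independent of $m$.
The result holds when all items are goods and when all are chores, and it extends to envy-freeness up to $k\le\sqrt m$ items.
Our constant $\gamma_n=(2n)^{-66n^3}$ is very small, so the bound is informative only when $m$ is large compared with $n^3$.
Unlike the two-agent result, it does not give the exact minimum.

The two-agent proof applies the vertex isoperimetric inequality, using the fact that the EF1 partitions separate the bundles that are too small from those that are too large.
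With more agents this separation is lost: in the counting instance, the EF1 allocations satisfy $n-1$ independent linear conditions up to rounding.
We proceed differently.
We draw a random partition and withdraw $O(\sqrt m)$ items from each part, so that every part passes from above to below a threshold of each agent.
The withdrawn items are placed on a line and redistributed by $n-1$ cuts.
A fixed-point argument shows that one of the $O(m^{(n-1)/2})$ ways of cutting is fair.
The difficulty is that both the withdrawn items and the successful cuts depend on the valuations, so the procedure might lead to the same few partitions again and again.
We prevent this by withdrawing items online, in such a way that with constant probability \emph{all} ways of cutting have a bounded likelihood ratio against the uniform distribution.

\section{The Bounds}

Write $[r]=\{1,\dots,r\}$.
There are $n\geq 2$ agents and a set $M=[m]$ of $m\geq 1$ items, whose subsets are called \emph{bundles}.
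Agent $i$ has a valuation $u_i:2^M\to\mathbb{R}$ that is \emph{monotonic}, meaning that $u_i(S)\leq u_i(T)$ whenever $S\subseteq T$.
Either all items are \emph{goods} and each $u_i$ measures benefit, or all items are \emph{chores} and each $u_i$ measures cost.
For a set function $u$ and a positive integer $k$, let
$$u^{-k}(S):=\min\{u(S\setminus T)\mid T\subseteq S,\ |T|\leq k\}.$$

A \emph{partition} is an ordered tuple $P=(P_1,\dots,P_n)$ of disjoint, possibly empty bundles with union $M$.
The part $P_j$ is \emph{envy-free up to $k$ items (EF$k$)} for agent $i$ if
\begin{itemize}
\item $u_i(P_j)\geq u_i^{-k}(P_h)$ for all $h\in[n]$, in the case of goods;
\item $u_i^{-k}(P_j)\leq u_i(P_h)$ for all $h\in[n]$, in the case of chores.
\end{itemize}
We call $P$ an \emph{allocation} when $P_i$ is given to agent $i$ for each $i$.
The allocation is EF$k$ if every agent's own part is EF$k$ for her.

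Throughout, $\gamma_n:=(2n)^{-66n^3}$.
Our main result is the following.

\begin{theorem}
\label{thm:EF1}
For $n\geq 2$ agents with arbitrary monotonic valuations over $m$ goods, or over $m$ chores, the number of EF1 allocations is at least
$$\gamma_n\cdot\frac{n^m}{m^{(n-1)/2}}.$$
For every $m$, this bound is tight up to a factor that depends only on $n$.
\end{theorem}

We will prove a stronger statement, in which the valuation of the last agent is not used until she picks her part.
Call a partition $P$ \emph{$k$-safe} if for every $j\in[n]$ there is a permutation $\pi$ of $[n]$ with $\pi(n)=j$ such that $P_{\pi(i)}$ is EF$k$ for agent $i$ for all $i<n$.
For two agents, the $1$-safe partitions are those in which both parts are EF1 for the first agent; these are the partitions counted by \citet{Suksompong20}.
Theorem~\ref{thm:EF1} follows from the case $k=1$ of the next theorem.

\begin{theorem}
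\label{thm:EFk}
Let $k$ be an integer with $1\leq k\leq\sqrt m$.
For $n\geq 2$ agents with arbitrary monotonic valuations over $m$ goods, or over $m$ chores, the number of $k$-safe partitions and the number of EF$k$ allocations are both at least
$$\gamma_n\cdot n^m\left(\frac{k}{\sqrt m}\right)^{n-1}.$$
For all such $m$ and $k$, both bounds are tight up to a factor that depends only on $n$.
\end{theorem}

The proof uses two facts about random bundles and two about cutting a line.
Let $\mu$ be the distribution of a bundle that contains each item independently with probability $1/n$.
A family $\mathcal{D}\subseteq 2^M$ is a \emph{down-set} if it contains all subsets of its members.

\begin{lemma}[\cite{Harris60}]
\label{lem:harris}
If $\mathcal{D}_1,\dots,\mathcal{D}_r$ are down-sets, then $\mu(\mathcal{D}_1\cap\dots\cap\mathcal{D}_r)\geq\mu(\mathcal{D}_1)\cdots\mu(\mathcal{D}_r)$.
\end{lemma}

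The second fact says that a random bundle can be steered into a down-set by small biases, applied one item at a time.
The computation is the one behind the coupling proofs of concentration of measure due to \citet{Marton96}; see \citet{EtesamiMaMa20} for related online procedures.

\begin{lemma}
\label{lem:entropy}
Let $\mathcal{D}$ be a nonempty down-set, and let $D$ be drawn from $\mu$ conditioned on $\mathcal{D}$.
For $e\in M$ and $S\in\mathcal{D}$ with $S\subseteq[e-1]$, define $\delta_e(S)$ by
$$\Pr[e\in D\mid D\cap[e-1]=S]=\frac{1-\delta_e(S)}{n}.$$
Then $0\leq\delta_e(S)\leq 1$, and
$$\E\sum_{e\in M}\delta_e(D\cap[e-1])^2\leq 2n\ln\frac{1}{\mu(\mathcal{D})}.$$
\end{lemma}

\begin{proof}
Put $p=1/n$.
The conditioning event has positive probability because $S\in\mathcal{D}$.
Let $T$ contain each item of $\{e+1,\dots,m\}$ independently with probability $p$, and let $\rho_0=\Pr[S\cup T\in\mathcal{D}]$ and $\rho_1=\Pr[S\cup\{e\}\cup T\in\mathcal{D}]$.
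Since $\mathcal{D}$ is a down-set, $\rho_1\leq\rho_0$.
The conditional probability in the statement is $p\rho_1/(p\rho_1+(1-p)\rho_0)\in[0,p]$, which gives the first assertion.

The relative entropy of the distribution of $D$ with respect to $\mu$ equals $\ln(1/\mu(\mathcal{D}))$.
By the chain rule, it also equals $\E\sum_e\varphi\big(p\,(1-\delta_e(D\cap[e-1]))\big)$, where
$$\varphi(q)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.$$
We have $\varphi(p)=\varphi'(p)=0$, and $\varphi''(q)=1/(q(1-q))\geq n$ for $0<q\leq p$.
Hence $\varphi(p(1-\delta))\geq n(p\delta)^2/2=\delta^2/(2n)$ for $\delta\in[0,1]$, which gives the second assertion.
\end{proof}

We turn to cutting.
Consider $L$ \emph{slots} on a line, where slot $s$ occupies the segment $[s-1,s]$.
A \emph{cut vector} is a tuple of integers $c=(c_0,\dots,c_n)$ with $0=c_0\leq c_1\leq\dots\leq c_n=L$.
It divides the slots into the possibly empty intervals $I^c_j=\{c_{j-1}+1,\dots,c_j\}$.
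The next lemma is a continuous form of the virtual valuations and asymmetric rounding of \citet[Lemma~1]{Igarashi23}, which build on \citet{BiloCaFl22}.
Continuous virtual valuations are also used by \citet{CooksonRaDu26}.
We include a proof of the exact form that we need.

\begin{lemma}
\label{lem:rounding}
To each monotonic $w:2^{[L]}\to\mathbb{R}$ one can associate a continuous function $\hat w(x,y)$, defined for $0\leq x\leq y\leq L$, such that the following hold.
\begin{itemize}
\item[(i)] $\hat w(x,x)=w(\emptyset)$, and $\hat w(x,y)\geq w(\{s\in[L]\mid x\leq s-1,\ s\leq y\})$.
\item[(ii)] For all reals $0=x_0\leq x_1\leq\dots\leq x_n=L$, there is a cut vector $c$ such that
$$w^{-1}(I^c_j)\leq\hat w(x_{j-1},x_j)\leq w(I^c_j)$$
for every $j\in[n]$ and every monotonic $w$.
\end{itemize}
\end{lemma}

\begin{proof}
For each slot $s$, define four continuous functions by giving their values at the points $s-1,\ s-\frac23,\ s-\frac13,\ s$:
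$$\alpha_s:(1,0,0,0),\qquad\beta_s:(0,0,0,1),\qquad\tilde\alpha_s:(0,1,1,0),\qquad\tilde\beta_s:(0,0,1,0).$$
Each function is linear between consecutive points and constant on either side of the slot.
Let $T(x,y)$ contain each slot $s$ independently with probability $\alpha_s(x)\beta_s(y)$.
For slots $a<b$, put $C_{ab}=\{a+1,\dots,b-1\}$ and
$$g_{ab}=\min\{w(C_{ab}\cup\{a\}),\,w(C_{ab}\cup\{b\})\}-w(C_{ab})\geq 0.$$
Define
$$\hat w(x,y)=\E\,w(T(x,y))+\sum_{a<b}\tilde\alpha_a(x)\,\tilde\beta_b(y)\,g_{ab}.$$
This function is continuous.
If $x=y$, then $T(x,y)$ is empty and the sum vanishes.
A slot that lies entirely between $x$ and $y$ belongs to $T(x,y)$ with probability $1$.
This proves (i).

For (ii), say that a point $x\in[0,L]$ has slot $a=\max\{1,\lceil x\rceil\}$ and \emph{offset} $x-(a-1)$.
The point is \emph{early} if its offset is less than $1/3$, and \emph{late} if its offset is greater than $2/3$.
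Rounding it \emph{down} gives $a-1$, and rounding it \emph{up} gives $a$.
We obtain $c_0,\dots,c_n$ by rounding $x_0,\dots,x_n$ in this order: early points are rounded down, late points are rounded up, and every other point is rounded in the same direction as its predecessor.
Since $x_0$ is early and $x_n$ is late, $c_0=0$ and $c_n=L$.
Fix $j$, and let $x=x_{j-1}$ and $y=x_j$ have slots $a\leq b$.

Suppose that $a=b$.
If $y$ is rounded down, then so is $x$, so $c_{j-1}\leq c_j$ and $I^c_j\subseteq\{a\}$.
In this case
$$\hat w(x,y)=w(\emptyset)+\alpha_a(x)\beta_a(y)\big(w(\{a\})-w(\emptyset)\big).$$
If $x$ is early and $y$ is late, then $I^c_j=\{a\}$; otherwise $\hat w(x,y)=w(\emptyset)$.
Either way, the required inequalities hold.

Suppose that $a<b$, so that $c_{j-1}\leq a\leq b-1\leq c_j$.
Write $C=C_{ab}$, let $w_0,w_a,w_b,w_{ab}$ be the values of $w$ on $C$, $C\cup\{a\}$, $C\cup\{b\}$, $C\cup\{a,b\}$, and let $w_*=\min\{w_a,w_b\}$.
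As a function of the two offsets, $\hat w$ is bilinear on each of the nine squares of side $1/3$, so it lies between its least and greatest values at the corners of the square.
These values are as follows, with rows indexed by the offset of $x$ and columns by that of $y$:
$$
\begin{array}{c|cccc}
 & 0 & 1/3 & 2/3 & 1\\ \hline
0 & w_a & w_a & w_a & w_{ab}\\
1/3 & w_0 & w_0 & w_* & w_b\\
2/3 & w_0 & w_0 & w_* & w_b\\
1 & w_0 & w_0 & w_0 & w_b
\end{array}
$$
There are four possibilities.
\begin{itemize}
\item Both points are rounded down. Then $I^c_j=C\cup\{a\}$ and $y$ is not late, so $w_0\leq\hat w\leq w_a$.
\item Both are rounded up. Then $I^c_j=C\cup\{b\}$ and $x$ is not early, so $w_0\leq\hat w\leq w_b$.
\item $x$ is rounded up and $y$ down. Then $I^c_j=C$, $x$ is not early, and $y$ is early, so $\hat w=w_0$.
\item $x$ is rounded down and $y$ up. Then $I^c_j=C\cup\{a,b\}$, $x$ is not late, and $y$ is late, so $w_*\leq\hat w\leq w_{ab}$.
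\end{itemize}
In each case $w^{-1}(I^c_j)\leq\hat w(x,y)\leq w(I^c_j)$.
\end{proof}

We will put only a small share of the items on the line.
Let $L=n\ell$ for a positive integer $\ell$, and suppose that $M$ is the disjoint union of possibly empty bundles $B_1,\dots,B_n,Q_1,\dots,Q_L$.
The bundle $Q_s$ is placed in slot $s$.
For $j\in[n]$ and a cut vector $c$, let
\begin{equation}
\label{eq:candidates}
R_j=\bigcup_{(j-1)\ell<s\leq j\ell}Q_s
\qquad\text{and}\qquad
P^c_j=B_j\cup\bigcup_{s\in I^c_j}Q_s.
\end{equation}
The following lemma gives a condition under which the line is enough to compensate for the differences among the $B_j$.
Its use of a doubly stochastic matrix follows \citet{Gale84} and \citet{AsadaFrPi18}.

\begin{lemma}
\label{lem:cut}
Suppose that $|Q_s|\leq k$ for all $s$, and that there are numbers $t_1,\dots,t_{n-1}$ with
$$u_i(B_j)\leq t_i\leq u_i(B_j\cup R_j)\qquad\text{for all }i\in[n-1]\text{ and }j\in[n].$$
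Then, for goods as well as for chores, there is a cut vector $c$ such that $P^c$ is $k$-safe.
\end{lemma}

\begin{proof}
Throughout the proof, $i$ ranges over $[n-1]$.
Define monotonic functions on $2^{[L]}$ by $w_{ij}(I)=u_i(B_j\cup\bigcup_{s\in I}Q_s)$.
Let $\Sigma=\{z\in\mathbb{R}^n_{\geq 0}\mid\sum_jz_j=1\}$ and $o=(1/n,\dots,1/n)$.
For $z\in\Sigma$, put $x_j=L(z_1+\dots+z_j)$ and $V_{ij}(z)=\hat w_{ij}(x_{j-1},x_j)$.
We claim that for every $z\in\Sigma$:
\begin{itemize}
\item[(a)] if $z_j=0$, then $V_{ij}(z)\leq t_i$ for all $i$;
\item[(b)] there is an index $h$ with $z_h\geq 1/n$ and $V_{ih}(z)\geq t_i$ for all $i$.
\end{itemize}
Part (a) is immediate from Lemma~\ref{lem:rounding}(i).
For (b), let $h\geq 1$ be the least index with $x_h\geq h\ell$, which exists because $x_n=n\ell$.
Then $x_{h-1}\leq(h-1)\ell$.
So $[x_{h-1},x_h]$ contains all slots of $R_h$, and Lemma~\ref{lem:rounding}(i) gives $V_{ih}(z)\geq u_i(B_h\cup R_h)\geq t_i$.

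Fix $\varepsilon>0$.
Let $\tau=1$ for goods and $\tau=-1$ for chores, and put $S_{ij}(z)=\tau\,(V_{ij}(z)+n\varepsilon z_j)$.
Let $d_i(z)\in\Sigma$ be the vector whose coordinates $d_{ij}(z)$ are proportional to
$$\max\Big\{0,\ S_{ij}(z)-\max_{j'}S_{ij'}(z)+\varepsilon\Big\}.$$
It depends continuously on $z$.
If $z_j=0$ and $h$ is as in (b), then $\tau S_{ih}(z)\geq\tau S_{ij}(z)+\varepsilon$.
Consequently, for all $i$,
\begin{equation}
\label{eq:boundary}
d_{ij}(z)=0\ \text{ in the case of goods,}\qquad d_{ih}(z)=0\ \text{ in the case of chores.}
\end{equation}

We show that the vector $G(z)=\tau\big(o-\frac1{n-1}\sum_id_i(z)\big)$, whose coordinates sum to zero, vanishes for some $z$.
Suppose not, and map each $z$ to the point at which the ray from $o$ in direction $G(z)$ leaves $\Sigma$.
This map is continuous, so it has a fixed point $z$ by Brouwer's theorem.
Then $z_j=0$ for some $j$, and $G(z)$ is a positive multiple of $z-o$.
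For goods, \eqref{eq:boundary} gives $G_j(z)=1/n>0$, whereas $z_j-1/n<0$.
For chores, it gives $G_h(z)=-1/n<0$, whereas $z_h-1/n\geq 0$.
Both are contradictions.

At a zero $z$ of $G$, the matrix with rows $d_1(z),\dots,d_{n-1}(z),o$ is doubly stochastic.
By the Birkhoff--von Neumann theorem, it is a convex combination of permutation matrices.
Since its last row is positive, for every $j$ there is a permutation $\pi_j$ with $\pi_j(n)=j$ and $d_{i\pi_j(i)}(z)>0$ for all $i$.
In particular, $S_{i\pi_j(i)}(z)>\max_{j'}S_{ij'}(z)-\varepsilon$.

Let $\varepsilon\to 0$ along a sequence on which $z$ converges and $\pi_1,\dots,\pi_n$ are constant.
At the limit point $z$, the index $\pi_j(i)$ maximizes $\tau V_{ih}(z)$ over $h\in[n]$, for all $i$ and $j$.
Apply Lemma~\ref{lem:rounding}(ii) to this point to obtain a cut vector $c$.
Deleting one slot deletes at most $k$ items, so
$$u_i^{-k}(P^c_h)\leq V_{ih}(z)\leq u_i(P^c_h)\qquad\text{for all $i$ and $h$.}$$
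For goods we get $u_i(P^c_{\pi_j(i)})\geq V_{i\pi_j(i)}(z)\geq V_{ih}(z)\geq u_i^{-k}(P^c_h)$.
For chores we get $u_i^{-k}(P^c_{\pi_j(i)})\leq V_{i\pi_j(i)}(z)\leq V_{ih}(z)\leq u_i(P^c_h)$.
Thus $P^c$ is $k$-safe.
\end{proof}

We can now count.

\begin{proof}[Proof of Theorem~\ref{thm:EFk}]
We begin with tightness.
Let $u_i(S)=|S|$ for all $i$.
In an EF$k$ allocation or a $k$-safe partition, every part is EF$k$ for this common valuation, so any two part sizes differ by at most $k$.
The sizes are determined by the differences $|P_j|-|P_n|$ for $j<n$, and hence there are at most $(2k+1)^{n-1}\leq(3k)^{n-1}$ possible size vectors.
By Stirling's formula, each is shared by at most $C_n\,n^m m^{-(n-1)/2}$ partitions, where $C_n$ depends only on $n$.
This proves tightness.

For the lower bounds, let $\mathcal{S}$ be the set of $k$-safe partitions.
Given a member of $\mathcal{S}$, let agent $n$ take her favorite part and assign the others as in the definition of safety.
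The result is an EF$k$ allocation, and each allocation arises in this way from at most $n!$ partitions.
It therefore suffices to show that
\begin{equation}
\label{eq:goal}
|\mathcal{S}|\geq n!\,\gamma_n\,n^m\left(\frac k{\sqrt m}\right)^{n-1}.
\end{equation}

\medskip\noindent\emph{Step 1: Thresholds.}
Let $X_1,\dots,X_m$ be independent and uniform in $[n]$, and let $A_j=\{e\in M\mid X_e=j\}$.
Each $A_j$ has distribution $\mu$.
For $i<n$, let $t_i$ be the least number such that
$$\Pr\Big[\min_ju_i(A_j)\leq t_i\Big]\geq\frac1{4n}.$$
By minimality, $\Pr[\min_ju_i(A_j)<t_i]<1/(4n)$.
Hence the event
$$\mathcal{E}_1:\quad u_i(A_j)\geq t_i\ \text{ for all }i<n\text{ and }j\in[n]$$
has probability at least $3/4$.
On the other hand, a union bound over $j$ shows that the down-set $\mathcal{D}_i=\{S\mid u_i(S)\leq t_i\}$ satisfies $\mu(\mathcal{D}_i)\geq 1/(4n^2)$.
By Lemma~\ref{lem:harris}, the down-set $\mathcal{D}=\bigcap_{i<n}\mathcal{D}_i$ satisfies
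$$\ln\frac1{\mu(\mathcal{D})}\leq\kappa:=2n\ln(2n).$$
Note that $\kappa\geq 4$.
Let $\delta_e(\cdot)$ be the biases that Lemma~\ref{lem:entropy} associates with $\mathcal{D}$.

\medskip\noindent\emph{Step 2: Withdrawing items.}
We split each $A_j$ into a retained bundle $B_j$ and a withdrawn bundle $R_j$, treating the items in the order $e=1,\dots,m$.
When item $e$ is reached, set $\delta_{ej}=\delta_e(B_j\cap[e-1])$ for every $j$, and then reveal $X_e$.
If $X_e=j$, use fresh randomness to put $e$ in $R_j$ with probability $\delta_{ej}$, and in $B_j$ otherwise.
Let $\mathcal{F}_e$ denote the history of the first $e$ rounds.
The numbers $\delta_{ej}$ are determined by $\mathcal{F}_{e-1}$, while $X_e$ is independent of $\mathcal{F}_{e-1}$.

We have $\Pr[e\in B_j\mid\mathcal{F}_{e-1}]=(1-\delta_{ej})/n$.
By induction on $e$, the bundle $B_j\cap[e]$ has the same distribution as $D\cap[e]$ in Lemma~\ref{lem:entropy}.
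In particular it lies in $\mathcal{D}$, so the process is well defined and ends with $u_i(B_j)\leq t_i$ for all $i<n$ and $j\in[n]$.
Moreover,
\begin{equation}
\label{eq:energy}
\E\sum_e\delta_{ej}^2\leq 2n\kappa\qquad\text{for every }j.
\end{equation}
By the Cauchy--Schwarz inequality,
$$\E|R_j|=\frac1n\,\E\sum_e\delta_{ej}\leq\frac1n\sqrt{2n\kappa m}=2\sqrt{m\ln(2n)}.$$
Let $R=\bigcup_jR_j$ and $r=8n\sqrt{m\ln(2n)}$.
By Markov's inequality, the event
$$\mathcal{E}_2:\quad|R|\leq r$$
has probability at least $3/4$.

Set $\ell=\lceil r/k\rceil$ and $L=n\ell$.
As the items of $R_j$ arrive, fill the slots $(j-1)\ell+1,\dots,j\ell$ from left to right with $k$ items each, putting any overflow in slot $j\ell$.
This defines the bundles $Q_s$, and \eqref{eq:candidates} defines a random partition $P^c$ for every cut vector $c$.
There is no overflow on $\mathcal{E}_2$.
Since $B_j\cup R_j=A_j$, Lemma~\ref{lem:cut} shows that
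\begin{equation}
\label{eq:hit}
\text{on }\mathcal{E}_1\cap\mathcal{E}_2,\text{ some cut vector $c$ satisfies }P^c\in\mathcal{S}.
\end{equation}
The set of cut vectors is not random.
Because $k\leq\sqrt m$ and $\sqrt{\ln(2n)}\leq n$, we have $L+1\leq(8n^3+n+1)\sqrt m/k\leq(2n)^4\sqrt m/k$.
So the number $N$ of cut vectors satisfies
\begin{equation}
\label{eq:N}
N\leq(L+1)^{n-1}\leq(2n)^{4n}\left(\frac{\sqrt m}k\right)^{n-1}.
\end{equation}

\medskip\noindent\emph{Step 3: The likelihood ratio of one cut vector.}
Fix $c$, and let $Y^c_e$ be the index of the part of $P^c$ that contains $e$.
It is determined by $\mathcal{F}_e$.
Let $y^c_{ej}$ be the index of the part that $e$ would join if it were put in $R_j$.
This index is a non-decreasing function of $|R_j\cap[e-1]|$.
It is therefore determined by $\mathcal{F}_{e-1}$, and it is non-decreasing in $e$.
For every $h\in[n]$,
$$\Pr[Y^c_e=h\mid\mathcal{F}_{e-1}]=\frac{1+\Delta^c_e(h)}n,
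\qquad\text{where}\quad
\Delta^c_e(h)=\sum_j\delta_{ej}\big(\one[h=y^c_{ej}]-\one[h=j]\big).$$
Define
$$Z^c=\prod_e\big(1+\Delta^c_e(Y^c_e)\big),$$
which is positive with probability $1$.
We claim that for every fixed partition $P$ and every $K>0$,
\begin{equation}
\label{eq:point}
\Pr[P^c=P\text{ and }Z^c\leq K]\leq Kn^{-m}.
\end{equation}
Indeed, let $h_e$ be the index of the part of $P$ that contains $e$, and let
$$U_e=\frac{\one[Y^c_e=h_e]}{\Pr[Y^c_e=h_e\mid\mathcal{F}_{e-1}]},$$
with $0/0$ read as $0$.
Then $U_e$ is determined by $\mathcal{F}_e$ and $\E[U_e\mid\mathcal{F}_{e-1}]\leq 1$, so $\E\prod_eU_e\leq 1$.
On the event in \eqref{eq:point} we have $\prod_eU_e=n^m/Z^c\geq n^m/K$.
The claim follows from Markov's inequality.

\medskip\noindent\emph{Step 4: All cut vectors at once.}
The cut vector in \eqref{eq:hit} depends on the whole process, so we need a bound on $\max_cZ^c$ that does not grow with $m$.
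Let $\sigma_e=\sum_j\delta_{ej}$, and note that $|\Delta^c_e(h)|\leq\sigma_e$.
Since $Y^c_e=X_e$ for $e\notin R$,
$$\ln Z^c\leq\sum_e\Delta^c_e(Y^c_e)\leq\sum_e\Delta^c_e(X_e)+2\sum_{e\in R}\sigma_e.$$
For $j,h\in[n]$ and $0\leq f\leq m$, put
$$W^{jh}_f=\sum_{e\leq f}\delta_{ej}\big(\one[X_e=h]-\one[X_e=j]\big).$$
These sums do not involve $c$.
Grouping terms by the value of $y^c_{ej}$ gives
$$\sum_e\Delta^c_e(X_e)=\sum_{j,h}\ \sum_{e:\,y^c_{ej}=h}\delta_{ej}\big(\one[X_e=h]-\one[X_e=j]\big).$$
Because $y^c_{ej}$ is non-decreasing in $e$, each inner sum runs over consecutive items, and so it is a difference of two terms of the sequence $W^{jh}$.
It follows that for all $c$ simultaneously,
$$\ln Z^c\leq\Lambda:=2\sum_{j,h}\max_f|W^{jh}_f|+2\sum_{e\in R}\sigma_e.$$

Each sequence $W^{jh}$ is a martingale with respect to $(\mathcal{F}_f)$.
Its increment at time $e$ has conditional variance at most $2\delta_{ej}^2/n$, so \eqref{eq:energy} gives $\E[(W^{jh}_m)^2]\leq 4\kappa$.
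Doob's maximal inequality states that $\E\max_f(W^{jh}_f)^2\leq 4\,\E[(W^{jh}_m)^2]$, and hence $\E\max_f|W^{jh}_f|\leq 4\sqrt\kappa$.
Next, $\Pr[e\in R\mid\mathcal{F}_{e-1}]=\sigma_e/n$, so by Cauchy--Schwarz and \eqref{eq:energy},
$$\E\sum_{e\in R}\sigma_e=\frac1n\,\E\sum_e\sigma_e^2\leq\sum_j\E\sum_e\delta_{ej}^2\leq 2n^2\kappa.$$
As $\kappa\geq 4$, we obtain $\E\Lambda\leq 8n^2\sqrt\kappa+4n^2\kappa\leq 8n^2\kappa$.
Let $K=\exp(32n^2\kappa)=(2n)^{64n^3}$.
By Markov's inequality applied to $\Lambda\geq 0$, the event
$$\mathcal{E}_3:\quad Z^c\leq K\ \text{ for all cut vectors }c$$
has probability at least $3/4$.

\medskip\noindent\emph{Step 5: Counting.}
By \eqref{eq:hit} and \eqref{eq:point},
$$\frac14\leq\Pr[\mathcal{E}_1\cap\mathcal{E}_2\cap\mathcal{E}_3]\leq\sum_c\sum_{P\in\mathcal{S}}\Pr[P^c=P\text{ and }Z^c\leq K]\leq N\,|\mathcal{S}|\,Kn^{-m}.$$
Using \eqref{eq:N} and $4\cdot n!\leq(2n)^n$, we conclude that
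$$\frac{|\mathcal{S}|}{n!}\geq(2n)^{-64n^3-5n}\cdot n^m\left(\frac k{\sqrt m}\right)^{n-1}.$$
Since $5n\leq 2n^3$ for $n\geq 2$, this implies \eqref{eq:goal}.
\end{proof}

We close with two consequences.
The first shows that blind guessing finds EF1 allocations, and that no method that ignores the valuations does better by more than a constant factor.
A \emph{value query} returns $u_i(S)$ for a given agent $i$ and bundle $S$.

\begin{corollary}
\label{cor:sampling}
Fix $n\geq 2$, and consider monotonic valuations over $m$ goods or $m$ chores.
The implied constants below depend only on $n$.
\begin{itemize}
\item[(i)] A list of $O(m^{(n-1)/2})$ independent, uniformly random allocations contains an EF1 allocation with probability at least $1/2$.
Every random list of fixed length that is drawn independently of the valuations, and has this guarantee for all instances, has length $\Omega(m^{(n-1)/2})$.
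\item[(ii)] A uniformly random EF1 allocation can be generated in expected polynomial time, with $O(m^{(n+1)/2})$ value queries in expectation.
\item[(iii)] For $0<\varepsilon<1$, the number of EF1 allocations can be estimated within a factor of $1\pm\varepsilon$, with probability at least $3/4$, using $O(\varepsilon^{-2}m^{(n+1)/2})$ value queries and time polynomial in $m$ and $1/\varepsilon$.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:EF1}, a uniformly random allocation is EF1 with probability $q\geq\gamma_nm^{-(n-1)/2}$.
This gives the first half of (i).
Testing an allocation for EF1 takes at most $n(n+m)$ value queries.
For (ii), draw allocations until one passes the test.
For (iii), estimate $q$ by the fraction of $\lceil 4\varepsilon^{-2}m^{(n-1)/2}/\gamma_n\rceil$ samples that pass, and apply Chebyshev's inequality.

For the second half of (i), let $T$ be a uniformly random subset of $M$, and give every agent the valuation $S\mapsto|S\cap T|$.
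By averaging and a union bound, it suffices to show that any fixed allocation $P$ is EF1 with probability $O(m^{-(n-1)/2})$.
EF1 requires the independent binomial variables $|P_j\cap T|$ to differ pairwise by at most $1$.
If some part has fewer than $m/(4n)$ items, then the largest part, which has at least $m/n$ items, must contain at most $m/(4n)+1$ items of $T$.
This has probability $e^{-\Omega(m)}$ by the Chernoff bound.
Otherwise, given $|P_n\cap T|$, each of the other $n-1$ variables takes one of its three permitted values with probability $O(1/\sqrt m)$.
\end{proof}

The second consequence says that almost every allocation is close to an EF1 allocation.
Here the dependence on $n$ is polynomial.

\begin{corollary}
\label{cor:distance}
For $n\geq 2$ agents with monotonic valuations over $m$ goods or $m$ chores, and for every $\lambda>0$, all but a fraction $e^{-2\lambda^2}$ of the allocations can be made EF1 by reassigning at most $\big(9n\sqrt{\ln(2n)}+\lambda\big)\sqrt m$ items.
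\end{corollary}

\begin{proof}
The distance between two allocations is the number of items that they assign differently.
Let $\mathcal{A}$ be the set of allocations within distance $r=8n\sqrt{m\ln(2n)}$ of an EF1 allocation.
Apply \eqref{eq:hit} with $k=1$.
With probability at least $1/2$, the uniformly random partition $(A_1,\dots,A_n)$ is within distance $r$ of a $1$-safe partition, and then one of its $n!$ reorderings lies in $\mathcal{A}$.
So $\mathcal{A}$ contains a fraction $\rho\geq 1/(2\cdot n!)$ of all allocations.
By the bounded differences inequality \citep{McDiarmid89}, the distance from a uniformly random allocation to a set of density $\rho$ exceeds $\sqrt{m\ln(1/\rho)/2}+\lambda\sqrt m$ with probability at most $e^{-2\lambda^2}$.
Finally, $\ln(1/\rho)/2\leq n^2\ln(2n)$.
\end{proof}

We have not determined the best dependence on $n$ in Theorem~\ref{thm:EF1}.
In particular, we do not know whether there is an absolute constant $C$ such that the fraction of EF1 allocations is at least $m^{-Cn}$ for all monotonic valuations and all $m\geq n$.

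\end{document}
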